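\documentclass{amsart}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\ETG}{E_{\rm TG}}
\newcommand{\sTG}{\sigma_{\rm TG}}
\newcommand{\rTG}{\rho_{\rm TG}}

\begin{document}

\title[Two-grid methods with oblique correction]{Convergence analysis of two-grid methods with oblique coarse-grid correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The norm identities of Xu and of Nabben and Rooch for nonsymmetric two-grid methods require transfer operators that make the coarse-grid correction orthogonal. This paper derives identities that hold for every restriction $R$ and prolongation $P$ with a nonsingular coarse-grid matrix. We then study positive definite systems with the classical choice $P=R^{T}$ and one step of a symmetric positive definite smoother that contracts in its own norm. In this setting, the method converges with any coarse solver whose relative error is below an explicit tolerance. For suitably damped smoothers, the tolerance is best possible up to a factor $5/4$, and it is asymptotically exact as the two-grid convergence factor tends to one. For such smoothers, if the symmetric parts have weak approximation constant at most $K$ on all levels, the cycle index that guarantees multigrid convergence has exact order $K\log K$. In the symmetric case, any index above $K$ suffices.
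\end{abstract}

\maketitle

\section{Introduction}

Multigrid methods solve a large linear system by alternating a cheap iteration, the \textit{smoother}, with a \textit{coarse-grid correction} computed from a smaller system; see, e.g.,~\cite{Hackbusch,Trottenberg}. Each of the two processes is meant to remove the error components that the other leaves behind. With a single coarse level, one obtains a two-grid method. A multigrid cycle results when the coarse-grid system is itself treated by $\gamma$ cycles, where $\gamma$ is the \textit{cycle index}.

For symmetric positive definite (SPD) systems, the correction is an orthogonal projection in the energy inner product. This leads to an identity for the two-grid convergence factor~\cite{XZ,FVZ}, and to estimates for inexact coarse solvers from which multilevel convergence follows~\cite{Notay2007}.

For a nonsymmetric matrix $A$, a restriction matrix $R$, and a prolongation matrix $P$, the projector
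\begin{equation}\label{pi}
\Pi:=P(RAP)^{-1}RA
\end{equation}
is usually oblique. It is orthogonal in the inner product of an SPD matrix $X$ exactly when $P$ has the same range as $P_{X}:=X^{-1}A^{T}R^{T}$, in which case $R$ and $P$ are called \textit{compatible}~\cite{SM2024}. For a positive definite $A$, an SPD smoother $M$, and $P=P_{M}$, Xu~\cite[Theorem~3.3]{Xu} proved that the two-grid iteration matrix satisfies
\begin{equation}\label{xu-id}
\|\ETG\|_{M}^{2}=1-\lambda_{n_{\rm c}+1}\big(M^{-1}(A+A^{T}-AM^{-1}A^{T})(I-\Pi)\big),
\end{equation}
where $n_{\rm c}$ is the number of coarse variables. For $P=P_{X}$, Xu also showed~\cite[Theorem~4.1]{Xu} that a coarse solver with relative error $\varepsilon<1$ gives the convergence factor bound
\begin{equation}\label{xu-inexact}
\sqrt{\rho^{2}+\varepsilon^{2}(\tau^{2}-\rho^{2})},
\end{equation}
where $\tau\leq1$ and $\rho<1$ bound the factors of the smoother and of the exact method. Nabben and Rooch~\cite{NR1,NR2} extended~\eqref{xu-id} to general smoothers and norms and obtained a V-cycle bound, again for compatible operators. Optimal compatible operators are studied in~\cite{Xu,Krzysik,NR1}.

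The classical choice $P=R^{T}$ is generally not compatible for $X=M$. Two questions therefore remain.

\begin{itemize}[leftmargin=0.8cm]

\item The first is whether~\eqref{xu-id} has a counterpart for arbitrary transfer operators. The closest results are due to Notay, who characterized the eigenvalues of the exact two-grid iteration matrix~\cite{Notay2010} and bounded its field of values, numerical radius, and norm~\cite{Notay2020}.

\smallskip

\item The second is how accurately the coarse-grid system must be solved when the correction is oblique, and how many coarse cycles this takes. Classical multilevel analyses treat the nonsymmetric part as a perturbation and need a sufficiently fine coarsest grid~\cite{Mandel,BKP}. The W-cycle theory of~\cite{MS2019} relies on approximation properties tied to the singular vectors of $A$.

\end{itemize}

This paper answers the first question in general, and the second for the classical prolongation. In the second and third items below, $A$ is positive definite with symmetric part $H$, $P=R^{T}$, and each cycle uses one step of an SPD smoother $M$ with
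\begin{equation}\label{smooth}
A^{T}M^{-1}A\preceq\omega H\quad\text{for some }\omega\in(0,2).
\end{equation}
This is the smoothing assumption of~\cite{Xu} in its strict form, $\|I-M^{-1}A\|_{M}<1$. No other condition is placed on the skew-symmetric part of $A$. Our contributions are as follows.

\begin{itemize}[leftmargin=0.8cm]

\item For any linear smoother, any $X$-norm, and any $R$ and $P$ with $RAP$ nonsingular, Theorem~\ref{thm:id} gives two identities. The first is for $\|\ETG\|_{X}$ and contains~\eqref{xu-id}. The second is for the factor $\sqrt{1-\sTG}$ by which every cycle after the first reduces the distance of the error from the coarse space. By this measure, $R^{T}$ loses at most a factor $1-\omega/2$ in $\sTG$ against the corresponding quantity in~\eqref{xu-id}, and it can be arbitrarily better than $P_{M}$.

\smallskip

\item The inexact method converges for every coarse solver, linear or not, whose relative error in the norm induced by $P^{T}HP$ satisfies
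\begin{displaymath}
\varepsilon<\frac{1}{1+\Gamma},\qquad\Gamma=\frac{2\omega^{3/2}}{\sqrt{(2-\omega)\sTG}}.
\end{displaymath}
Theorem~\ref{thm:inexact} gives the rate. If $\sTG\leq\omega(2-\omega)$, which always holds for $\omega\leq1$, no tolerance in terms of $\omega$ and $\sTG$ can exceed ours by more than a factor $5/4$, and ours is asymptotically exact as $\sTG\to0$ (Theorem~\ref{thm:sharp}).

\smallskip

\item Suppose that $\omega=1$ and that the symmetric parts have weak approximation constant at most $K$ on all levels. Then a cycle index $(2+o(1))K\ln K$ gives level-independent convergence, whereas for large $K$ every index up to $(\frac12-o(1))K\ln K$ can diverge on three levels (Theorems~\ref{thm:mg} and~\ref{thm:mg-lower}). For SPD matrices, any index above $K$ is enough.

\end{itemize}

Working modulo the coarse space, and bounding the \textit{exact} method through the symmetric part of $A$, are ideas that we take from Notay~\cite{Notay2010,Notay2012,Notay2020}. The proof of Theorem~\ref{thm:inexact} is a small-gain argument of the kind used in control theory, and the destabilizing solver in Theorem~\ref{thm:sharp} is built as in the theory of complex stability radii~\cite{HP}.

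Section~\ref{sec:pre} fixes the setting and bounds the oblique projector. Section~\ref{sec:TG} proves the identities, Section~\ref{sec:iTG} treats inexact coarse solvers, and Section~\ref{sec:MG} treats multigrid cycles. Section~\ref{sec:ex} checks the assumptions for an upwind discretization, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

The following notation is used.

\begin{itemize}[leftmargin=2.4cm]

\item[$\Ra(\cdot)$, $\Nu(\cdot)$:] the range and the null space of a matrix.

\item[$\lambda_{i}(\cdot)$:] the $i$th eigenvalue, in increasing order, of a matrix whose spectrum is real.

\item[$Y\preceq Z$:] $Z-Y$ is symmetric positive semidefinite.

\item[$\langle\cdot,\cdot\rangle_{X}$, $\|\cdot\|_{X}$:] the inner product $\bb{x}^{T}X\bb{y}$ of an SPD matrix $X$, and the associated vector and operator norms.

\item[$Q$, $Q_{\ast}$:] the $X$-orthogonal projectors onto $\Ra(P)$ and $\Ra(P_{X})$.

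\item[$|\bb{x}|_{X}$:] the seminorm $\|(I-Q)\bb{x}\|_{X}$, that is, the distance from $\bb{x}$ to $\Ra(P)$.

\end{itemize}

Let $A\in\mathbb{R}^{n\times n}$ be nonsingular, and consider the system $A\bb{u}=\bb{f}$. Let $R\in\mathbb{R}^{n_{\rm c}\times n}$ and $P\in\mathbb{R}^{n\times n_{\rm c}}$, with $0<n_{\rm c}<n$, be such that $A_{\rm c}:=RAP$ is nonsingular. Algorithm~\ref{alg:TG} describes one two-grid cycle. The matrix $B\in\mathbb{R}^{n\times n}$ is arbitrary, so that its first line may stand for any finite sequence of linear smoothing steps.

\begin{algorithm}[!htbp]
\caption{\ Two-grid cycle with an exact coarse solver.}\label{alg:TG}
\begin{algorithmic}[1]
\State Smooth: $\bb{u}^{(1)}\gets\bb{u}^{(0)}+B(\bb{f}-A\bb{u}^{(0)})$
\State Restrict: $\bb{r}_{\rm c}\gets R(\bb{f}-A\bb{u}^{(1)})$
\State Solve: $\bb{e}_{\rm c}\gets A_{\rm c}^{-1}\bb{r}_{\rm c}$
\State Correct: $\bb{u}_{\rm TG}\gets\bb{u}^{(1)}+P\bb{e}_{\rm c}$
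\end{algorithmic}
\end{algorithm}

The iteration matrix of Algorithm~\ref{alg:TG} is
\begin{displaymath}
\ETG=(I-\Pi)G,\qquad G:=I-BA,
\end{displaymath}
where $\Pi$ projects onto $\Ra(P)$ along $\Nu(RA)$. After one cycle, the error lies in $\Nu(RA)$. On this subspace $|\cdot|_{X}$ is a norm, because $\Nu(RA)\cap\Ra(P)=\{0\}$. We define
\begin{equation}\label{rho}
\rTG:=\max_{\bb{v}\in\Nu(RA)\setminus\{0\}}\frac{|\ETG\bb{v}|_{X}}{|\bb{v}|_{X}}.
\end{equation}
Then $|\ETG^{k}\bb{x}|_{X}\leq\rTG^{k-1}|\ETG\bb{x}|_{X}$ for all $\bb{x}$ and all $k\geq1$. In particular, $\rTG$ bounds the spectral radius of $\ETG$.

We speak of the \textit{classical setting} when the following conditions hold.

\begin{itemize}[leftmargin=0.8cm]

\item The matrix $H:=\frac12(A+A^{T})$ is SPD.

\item $P=R^{T}$ has full column rank.

\item $B=M^{-1}$ and $X=M$, where $M$ is SPD and satisfies~\eqref{smooth}.

\end{itemize}
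In this setting, $A_{\rm c}$ is positive definite with symmetric part $H_{\rm c}:=P^{T}HP$. The \textit{weak approximation constant} of the symmetric part is
\begin{equation}\label{K}
K:=\max_{\bb{x}\neq0}\frac{|\bb{x}|_{M}^{2}}{\|\bb{x}\|_{H}^{2}}.
\end{equation}
Expanding $\|\bb{x}-\frac{2}{\omega}M^{-1}A\bb{x}\|_{M}^{2}$ shows that
\begin{equation}\label{equiv}
A^{T}M^{-1}A\preceq\omega H\quad\Longleftrightarrow\quad\big\|I-\tfrac{2}{\omega}M^{-1}A\big\|_{M}\leq1.
\end{equation}
Hence any SPD matrix can be scaled so that~\eqref{smooth} holds with $\omega=1$.

The next lemma shows that~\eqref{smooth} already controls the obliqueness of $\Pi$.

\begin{lemma}\label{lem:pi}
In the classical setting, every $\bb{x}\in\mathbb{R}^{n}$ satisfies
\begin{gather}
\|M^{-1}A\bb{x}\|_{M}\leq\sqrt{\omega}\,\|\bb{x}\|_{H},\label{b1}\\
\|\Pi\bb{x}\|_{H}\leq\sqrt{\omega}\,\|\bb{x}\|_{M},\label{b2}\\
\|(I-\Pi)\bb{x}\|_{H}\leq\sqrt{\omega}\,|\bb{x}|_{M}.\label{b3}
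\end{gather}
Moreover, $1\leq\|\Pi\|_{H}=\|I-\Pi\|_{H}\leq\sqrt{\omega K}$.
\end{lemma}

\begin{proof}
Inequality~\eqref{b1} restates~\eqref{smooth}. Since $M^{-1}A^{T}$ is the $M$-adjoint of $M^{-1}A$, it follows from~\eqref{equiv} that~\eqref{b1} also holds with $A^{T}$ in place of $A$.

Let $\bb{y}=\Pi\bb{x}$ and $\bb{v}=\bb{x}-\bb{y}$, so that $\bb{y}\in\Ra(P)$ and $P^{T}A\bb{v}=0$. Then
\begin{displaymath}
\|\bb{y}\|_{H}^{2}=\bb{y}^{T}A\bb{y}=\bb{y}^{T}A\bb{x}=\langle M^{-1}A^{T}\bb{y},\bb{x}\rangle_{M}\leq\sqrt{\omega}\,\|\bb{y}\|_{H}\|\bb{x}\|_{M},
\end{displaymath}
which is~\eqref{b2}. The vector $\bb{w}=(I-Q)\bb{x}$ differs from $\bb{v}$ by an element of $\Ra(P)$. Therefore
\begin{displaymath}
\|\bb{v}\|_{H}^{2}=\bb{v}^{T}A\bb{v}=\langle\bb{w},M^{-1}A\bb{v}\rangle_{M}\leq\sqrt{\omega}\,|\bb{x}|_{M}\|\bb{v}\|_{H},
\end{displaymath}
which is~\eqref{b3}. The last claim follows from~\eqref{b3}, \eqref{K}, and the fact that a projector other than $0$ and $I$ has the same norm as its complement in any inner product space~\cite{Szyld}.
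\end{proof}

\section{Convergence identities for Algorithm~\ref{alg:TG}}\label{sec:TG}

For an SPD matrix $X$, define
\begin{displaymath}
\widetilde{A}:=X-XGX^{-1}G^{T}X\quad\text{and}\quad\widehat{A}:=X-G^{T}XG.
\end{displaymath}
If $B=M^{-1}$ and $X=M$, these matrices are $2H-AM^{-1}A^{T}$ and $2H-A^{T}M^{-1}A$, respectively. The following identities need neither compatibility nor the classical setting.

\begin{theorem}\label{thm:id}
Let $X$ be SPD, let $B$ be arbitrary, and let $R$ and $P$ be any matrices for which $RAP$ is nonsingular. Then
\begin{equation}\label{id1}
\|\ETG\|_{X}^{2}=1-\min_{\bb{z}\in\Nu(P^{T}X)\setminus\{0\}}\frac{\bb{z}^{T}\widetilde{A}\bb{z}-\|Q_{\ast}\bb{z}\|_{X}^{2}}{\|(I-Q_{\ast})\bb{z}\|_{X}^{2}}.
\end{equation}
Furthermore, $\rTG=\sqrt{1-\sTG}$ with
\begin{equation}\label{id2}
\sTG=\min_{\bb{v}\in\Nu(RA)\setminus\{0\}}\frac{\bb{v}^{T}\widehat{A}\bb{v}+\|QG\bb{v}\|_{X}^{2}-\|Q\bb{v}\|_{X}^{2}}{|\bb{v}|_{X}^{2}}.
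\end{equation}
\end{theorem}

\begin{proof}
Write $Y^{+}=X^{-1}Y^{T}X$ for the $X$-adjoint of a matrix $Y$. Then $\|\ETG\|_{X}$ equals the $X$-norm of $\ETG^{+}=G^{+}(I-\Pi^{+})$, and
\begin{displaymath}
\Pi^{+}=P_{X}A_{\rm c}^{-T}P^{T}X
\end{displaymath}
projects onto $\Ra(P_{X})$ along $\Nu(P^{T}X)$. Every vector has a unique decomposition $\bb{z}+\bb{y}$ with $\bb{z}\in\Nu(P^{T}X)$ and $\bb{y}\in\Ra(P_{X})$, and $\ETG^{+}(\bb{z}+\bb{y})=G^{+}\bb{z}$. For fixed $\bb{z}\neq0$, the minimum of $\|\bb{z}+\bb{y}\|_{X}$ over $\bb{y}$ is $\|(I-Q_{\ast})\bb{z}\|_{X}>0$. Hence
\begin{displaymath}
\|\ETG\|_{X}^{2}=\max_{\bb{z}\in\Nu(P^{T}X)\setminus\{0\}}\frac{\|G^{+}\bb{z}\|_{X}^{2}}{\|(I-Q_{\ast})\bb{z}\|_{X}^{2}}.
\end{displaymath}
Inserting $\|G^{+}\bb{z}\|_{X}^{2}=\|(I-Q_{\ast})\bb{z}\|_{X}^{2}+\|Q_{\ast}\bb{z}\|_{X}^{2}-\bb{z}^{T}\widetilde{A}\bb{z}$ gives~\eqref{id1}.

Since $(I-Q)\Pi=0$, we have $|\ETG\bb{v}|_{X}=|G\bb{v}|_{X}$. Moreover,
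\begin{displaymath}
|G\bb{v}|_{X}^{2}=\|G\bb{v}\|_{X}^{2}-\|QG\bb{v}\|_{X}^{2}=|\bb{v}|_{X}^{2}+\|Q\bb{v}\|_{X}^{2}-\bb{v}^{T}\widehat{A}\bb{v}-\|QG\bb{v}\|_{X}^{2}.
\end{displaymath}
Together with~\eqref{rho}, this proves~\eqref{id2}.
\end{proof}

\begin{remark}
If $P=P_{X}$, then $Q=Q_{\ast}=\Pi$ and $\Nu(P^{T}X)=\Nu(RA)$. The minimum in~\eqref{id1} becomes
\begin{equation}\label{sstar}
\sigma_{\ast}:=\min_{\bb{v}\in\Nu(RA)\setminus\{0\}}\frac{\bb{v}^{T}\widetilde{A}\bb{v}}{\|\bb{v}\|_{X}^{2}}.
\end{equation}
The spectrum of $X^{-1}\widetilde{A}(I-\Pi)$ consists of $n_{\rm c}$ zeros and the eigenvalues of the compression of $X^{-1}\widetilde{A}$ to $\Nu(RA)$. If $\|G\|_{X}\leq1$, the latter are nonnegative, so that $\sigma_{\ast}=\lambda_{n_{\rm c}+1}(X^{-1}\widetilde{A}(I-\Pi))$. We thus recover~\eqref{xu-id} and its extension in~\cite[Theorem~3.16]{NR2}. In this case $|\cdot|_{X}=\|\cdot\|_{X}$ on $\Nu(RA)$, and hence $\rTG\leq\|\ETG\|_{X}$.
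\end{remark}

We give two applications of~\eqref{id2}. The first places the compatible prolongation in a family of prolongations that all yield convergence.

\begin{corollary}\label{cor:family}
Assume that $\|G\|_{X}<1$, that $P$ has full column rank, and that
\begin{equation}\label{family}
RA=P^{T}X(I-\zeta G)\quad\text{for some }\zeta\in[-1,1].
\end{equation}
Then $A_{\rm c}$ is positive definite, and
\begin{equation}\label{id3}
\sTG=\min_{\bb{v}\in\Nu(RA)\setminus\{0\}}\frac{\bb{v}^{T}\widehat{A}\bb{v}+(1-\zeta^{2})\|QG\bb{v}\|_{X}^{2}}{|\bb{v}|_{X}^{2}}\geq1-\|G\|_{X}^{2}.
\end{equation}
\end{corollary}

\begin{proof}
The matrix $X(I-\zeta G)$ is positive definite, and hence so is $A_{\rm c}$. For $\bb{v}\in\Nu(RA)$, relation~\eqref{family} gives $Q\bb{v}=\zeta QG\bb{v}$, which turns~\eqref{id2} into the equality in~\eqref{id3}. The inequality follows from $\bb{v}^{T}\widehat{A}\bb{v}\geq(1-\|G\|_{X}^{2})\|\bb{v}\|_{X}^{2}$ and $\|\bb{v}\|_{X}\geq|\bb{v}|_{X}$.
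\end{proof}

For $B=M^{-1}$ and $X=M$, condition~\eqref{family} reads
\begin{displaymath}
P=\big((1-\zeta)M+\zeta A^{T}\big)^{-1}A^{T}R^{T}.
\end{displaymath}
This is $P_{M}$ for $\zeta=0$ and $R^{T}$ for $\zeta=1$. The second application compares these two choices. The bound by $K$ below is of the type obtained in~\cite{Notay2010,Notay2020}, and we include it because the later sections use it.

\begin{theorem}\label{thm:gal}
In the classical setting,
\begin{equation}\label{gal}
\sTG=\min_{\bb{v}\in\Nu(RA)\setminus\{0\}}\frac{2\|\bb{v}\|_{H}^{2}-\|M^{-1}A\bb{v}\|_{M}^{2}}{|\bb{v}|_{M}^{2}}\geq\max\Big\{\frac{2-\omega}{K},\ \Big(1-\frac{\omega}{2}\Big)\sigma_{\ast}\Big\},
\end{equation}
where $\sigma_{\ast}$ is given by~\eqref{sstar} for the same $R$ and $M$. Moreover,
\begin{displaymath}
\|\ETG^{k}\|_{H}\leq\big(\sqrt{\omega K}+\omega\big)\rTG^{k-1}\qquad(k\geq1).
\end{displaymath}
\end{theorem}

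\begin{proof}
The equality in~\eqref{gal} is~\eqref{id3} with $\zeta=1$. By~\eqref{b1}, the numerator is at least $(2-\omega)\|\bb{v}\|_{H}^{2}$. The two lower bounds follow from $\|\bb{v}\|_{H}^{2}\geq|\bb{v}|_{M}^{2}/K$ and
\begin{displaymath}
2\|\bb{v}\|_{H}^{2}\geq\bb{v}^{T}\widetilde{A}\bb{v}\geq\sigma_{\ast}\|\bb{v}\|_{M}^{2}\geq\sigma_{\ast}|\bb{v}|_{M}^{2}.
\end{displaymath}
Finally, \eqref{b3} gives $\|\ETG^{k}\bb{x}\|_{H}\leq\sqrt{\omega}\,\rTG^{k-1}|G\bb{x}|_{M}$, while~\eqref{K} and~\eqref{b1} give $|G\bb{x}|_{M}\leq(\sqrt{K}+\sqrt{\omega})\|\bb{x}\|_{H}$.
\end{proof}

\begin{remark}
There is no converse bound of $\sigma_{\ast}$ in terms of $\sTG$. For $0<s<1$, let
\begin{displaymath}
A=\begin{pmatrix}s^{2}&s\\-s&1\end{pmatrix},\qquad M=2I,\qquad R=(1\ \ s).
\end{displaymath}
Then $H-A^{T}M^{-1}A=\frac12(1-s^{2})(s\ \ 1)^{T}(s\ \ 1)$, so~\eqref{smooth} holds with $\omega=1$. The iteration matrices for $P_{M}=(0\ \ s)^{T}$ and for $R^{T}$ are, respectively,
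\begin{displaymath}
\begin{pmatrix}1-\frac{s^{2}}{2}&-\frac{s}{2}\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\frac{1-s^{2}}{2}&-\frac{1+s^{2}}{2s}\\0&0\end{pmatrix}.
\end{displaymath}
As $s\to0$, the spectral radius of the compatible method tends to one. The classical method has $\rTG<\frac12$, although its $M$-norm is unbounded.
\end{remark}

\section{Analysis of Algorithm~\ref{alg:TG} with an inexact coarse solver}\label{sec:iTG}

Unless stated otherwise, we now work in the classical setting. Algorithm~\ref{alg:iTG} replaces $A_{\rm c}^{-1}$ by a mapping $\mathscr{B}_{\rm c}:\mathbb{R}^{n_{\rm c}}\to\mathbb{R}^{n_{\rm c}}$, which may be nonlinear and may change from cycle to cycle.

\begin{algorithm}[!htbp]
\caption{\ Two-grid cycle with an inexact coarse solver.}\label{alg:iTG}
\begin{algorithmic}[1]
\State Smooth: $\bb{u}^{(1)}\gets\bb{u}^{(0)}+M^{-1}(\bb{f}-A\bb{u}^{(0)})$
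\State Restrict: $\bb{r}_{\rm c}\gets P^{T}(\bb{f}-A\bb{u}^{(1)})$
\State Solve approximately: $\widetilde{\bb{e}}_{\rm c}\gets\mathscr{B}_{\rm c}(\bb{r}_{\rm c})$
\State Correct: $\bb{u}_{\rm ITG}\gets\bb{u}^{(1)}+P\widetilde{\bb{e}}_{\rm c}$
\end{algorithmic}
\end{algorithm}

We say that the coarse solver has \textit{accuracy} $\varepsilon$ if, with $\bb{e}_{\rm c}=A_{\rm c}^{-1}\bb{r}_{\rm c}$,
\begin{equation}\label{acc}
\|\bb{e}_{\rm c}-\widetilde{\bb{e}}_{\rm c}\|_{H_{\rm c}}\leq\varepsilon\|\bb{e}_{\rm c}\|_{H_{\rm c}}.
\end{equation}
Since $\|\bb{x}\|_{H_{\rm c}}^{2}=\bb{x}^{T}A_{\rm c}\bb{x}$, this has the same form as the condition in~\cite[Theorem~4.1]{Xu}.

Let $\bb{e}=\bb{u}-\bb{u}^{(0)}$ and $\bb{e}'=\bb{u}-\bb{u}_{\rm ITG}$. Then $\bb{e}'=G\bb{e}-P\widetilde{\bb{e}}_{\rm c}$ and $P\bb{e}_{\rm c}=\Pi G\bb{e}$, so that $\Pi\bb{e}'=P(\bb{e}_{\rm c}-\widetilde{\bb{e}}_{\rm c})$. Using~\eqref{acc} and~\eqref{b2}, we obtain
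\begin{equation}\label{step}
|\bb{e}'|_{M}=|G\bb{e}|_{M},\qquad\|\Pi\bb{e}'\|_{H}\leq\varepsilon\big(\|\Pi\bb{e}\|_{H}+\sqrt{\omega}\,\|M^{-1}A\bb{e}\|_{M}\big).
\end{equation}
Thus the coarse solver does not affect $|\bb{e}'|_{M}$, but it leaves an error $\Pi\bb{e}'$ that the next smoothing step carries out of the coarse space. The following lemma quantifies this effect. Throughout, we write
\begin{displaymath}
\mu:=\sqrt{\frac{\omega}{2-\omega}}.
\end{displaymath}

\begin{lemma}\label{lem:diss}
Let $0<\sigma\leq\sTG$ and $0<\theta<1$, and set $c_{1}=\theta/(2\mu^{2})$ and $c_{2}=2/(\theta\sigma)$. Then every $\bb{e}\in\mathbb{R}^{n}$ satisfies
\begin{equation}\label{diss}
|G\bb{e}|_{M}^{2}+c_{1}\|M^{-1}A\bb{e}\|_{M}^{2}\leq\big(1-(1-\theta)\sigma\big)|\bb{e}|_{M}^{2}+c_{2}\,\omega\|\Pi\bb{e}\|_{H}^{2}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, norms and inner products without a subscript refer to $M$. Let
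\begin{displaymath}
\bb{v}=(I-\Pi)\bb{e},\qquad\bb{w}=(I-Q)\bb{e}=(I-Q)\bb{v},\qquad\bb{g}=M^{-1}A\bb{v},
\end{displaymath}
and split $M^{-1}A\Pi\bb{e}=\bb{a}+\bb{p}$ with $Q\bb{a}=0$ and $\bb{p}\in\Ra(P)$. Since $P^{T}A\bb{v}=0$, we have $Q\bb{g}=0$. Together with~\eqref{b1}, this gives
\begin{equation}\label{split}
\begin{gathered}
|G\bb{e}|_{M}=\|\bb{w}-\bb{g}-\bb{a}\|,\qquad\|M^{-1}A\bb{e}\|^{2}=\|\bb{g}+\bb{a}\|^{2}+\|\bb{p}\|^{2},\\
\|\bb{a}\|^{2}+\|\bb{p}\|^{2}\leq\omega\|\Pi\bb{e}\|_{H}^{2}.
\end{gathered}
\end{equation}

Because $\langle\bb{w},\bb{g}\rangle=\|\bb{v}\|_{H}^{2}$, the quantity $\delta:=2\langle\bb{w},\bb{g}\rangle-\|\bb{g}\|^{2}$ is the numerator in~\eqref{gal}. Hence $\delta\geq\sigma\|\bb{w}\|^{2}$. By~\eqref{b1}, we also have $\delta\geq(2/\omega-1)\|\bb{g}\|^{2}=\|\bb{g}\|^{2}/\mu^{2}$. Consequently,
\begin{equation}\label{psi}
\psi:=\delta-c_{1}\|\bb{g}\|^{2}\geq\Big(1-\frac{\theta}{2}\Big)\delta\geq\Big(1-\frac{\theta}{2}\Big)\sigma\|\bb{w}\|^{2}.
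\end{equation}
With $\bb{b}=(1+c_{1})\bb{g}-\bb{w}$, direct expansion yields
\begin{align}
\|\bb{b}\|^{2}&=\|\bb{w}\|^{2}-(1+c_{1})\psi,\label{exp1}\\
\|\bb{w}-\bb{g}-\bb{a}\|^{2}+c_{1}\|\bb{g}+\bb{a}\|^{2}&=\|\bb{w}\|^{2}-\psi+2\langle\bb{b},\bb{a}\rangle+(1+c_{1})\|\bb{a}\|^{2}.\label{exp2}
\end{align}
Applying~\eqref{psi} and~\eqref{exp1} to any one vector with $\bb{w}\neq0$ shows that
\begin{displaymath}
1+c_{1}\leq\frac{2}{(2-\theta)\sigma}<c_{2}.
\end{displaymath}
Thus $c_{3}:=c_{2}-1-c_{1}$ lies in $(0,c_{2})$. We insert $2\langle\bb{b},\bb{a}\rangle\leq\|\bb{b}\|^{2}/c_{3}+c_{3}\|\bb{a}\|^{2}$ into~\eqref{exp2} and use~\eqref{exp1}. The result is
\begin{displaymath}
\|\bb{w}-\bb{g}-\bb{a}\|^{2}+c_{1}\|\bb{g}+\bb{a}\|^{2}\leq\|\bb{w}\|^{2}-\frac{c_{2}\psi-\|\bb{w}\|^{2}}{c_{3}}+c_{2}\|\bb{a}\|^{2}.
\end{displaymath}
By~\eqref{psi},
\begin{displaymath}
c_{2}\psi-\|\bb{w}\|^{2}\geq\frac{2(1-\theta)}{\theta}\|\bb{w}\|^{2}=c_{2}(1-\theta)\sigma\|\bb{w}\|^{2}\geq c_{3}(1-\theta)\sigma\|\bb{w}\|^{2}.
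\end{displaymath}
Adding $c_{1}\|\bb{p}\|^{2}\leq c_{2}\|\bb{p}\|^{2}$ and using~\eqref{split} gives~\eqref{diss}.
\end{proof}

We can now state the counterpart of~\eqref{xu-inexact} for the classical prolongation.

\begin{theorem}\label{thm:inexact}
In the classical setting, let $0<\sigma\leq\sTG$, $\rho=\sqrt{1-\sigma}$, and
\begin{equation}\label{Gamma}
\Gamma=\frac{2\omega\mu}{\sqrt{\sigma}}.
\end{equation}
Assume that~\eqref{acc} holds with $0<\varepsilon<1/(1+\Gamma)$. Let $q$ be the unique solution in $(\max\{\rho,\varepsilon\},1)$ of
\begin{equation}\label{q}
(q-\varepsilon)(q^{2}-\rho^{2})=\varepsilon\Gamma\sigma,
\end{equation}
and define a norm on $\mathbb{R}^{n}$ by
\begin{displaymath}
\|\bb{x}\|_{\star}^{2}:=|\bb{x}|_{M}^{2}+\beta\|\Pi\bb{x}\|_{H}^{2},\qquad\beta=\frac{1}{\varepsilon q\mu\sqrt{\sigma}}.
\end{displaymath}
Then, for every initial guess, Algorithm~{\rm\ref{alg:iTG}} satisfies
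\begin{displaymath}
\|\bb{u}-\bb{u}_{\rm ITG}\|_{\star}\leq q\,\|\bb{u}-\bb{u}^{(0)}\|_{\star}.
\end{displaymath}
\end{theorem}

\begin{proof}
On $[\max\{\rho,\varepsilon\},1]$, the left-hand side of~\eqref{q} increases strictly from $0$ to $(1-\varepsilon)\sigma>\varepsilon\Gamma\sigma$, so $q$ is well defined. If $\|\bb{x}\|_{\star}=0$, then $\bb{x}\in\Ra(P)$ and $\bb{x}=\Pi\bb{x}=0$, so $\|\cdot\|_{\star}$ is a norm.

Put $\theta=(q^{2}-\rho^{2})/\sigma\in(0,1)$ and $t=\Gamma/\theta$. Then
\begin{displaymath}
q^{2}=1-(1-\theta)\sigma\quad\text{and}\quad q=\varepsilon(1+t).
\end{displaymath}
By~\eqref{step} and the Cauchy--Schwarz inequality,
\begin{displaymath}
\|\Pi\bb{e}'\|_{H}^{2}\leq\varepsilon^{2}(1+t)\Big(\|\Pi\bb{e}\|_{H}^{2}+\frac{\omega}{t}\|M^{-1}A\bb{e}\|_{M}^{2}\Big).
\end{displaymath}
The constants of Lemma~\ref{lem:diss} satisfy
\begin{displaymath}
c_{1}=\frac{\omega}{t\mu\sqrt{\sigma}}\quad\text{and}\quad c_{2}\,\omega=\frac{t}{\mu\sqrt{\sigma}},
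\end{displaymath}
and $\beta\varepsilon^{2}(1+t)=1/(\mu\sqrt{\sigma})$. Hence, by~\eqref{step} and~\eqref{diss},
\begin{align*}
\|\bb{e}'\|_{\star}^{2}&\leq|G\bb{e}|_{M}^{2}+c_{1}\|M^{-1}A\bb{e}\|_{M}^{2}+\frac{1}{\mu\sqrt{\sigma}}\|\Pi\bb{e}\|_{H}^{2}\\
&\leq q^{2}|\bb{e}|_{M}^{2}+\frac{1+t}{\mu\sqrt{\sigma}}\|\Pi\bb{e}\|_{H}^{2}.
\end{align*}
The last coefficient equals $q/(\varepsilon\mu\sqrt{\sigma})=q^{2}\beta$, which completes the proof.
\end{proof}

\begin{remark}
By~\eqref{gal}, we may take $\sigma=(2-\omega)/K$, which gives $\Gamma=2\omega\sqrt{\omega K}/(2-\omega)$. For $\omega=1$, any accuracy below $1/(1+2\sqrt{K})$ is therefore sufficient. Replacing $M$ by $M/s$, with $0<s\leq1$, changes $\omega$ to $s\omega$ and $K$ to $K/s$, so that $\Gamma\to0$ as $s\to0$. Thus, for each $\varepsilon<1$, enough damping makes the method converge with every coarse solver of accuracy $\varepsilon$.
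\end{remark}

With a different restriction, the theorem extends to indefinite matrices, general smoothers, and generic norms. No inverse of $X$ is needed in the transfer operators.

\begin{corollary}
Let $A$ be nonsingular, let $X$ be SPD, and let $B$ satisfy $\tau:=\|I-BA\|_{X}<1$. For $P$ of full column rank, take $R=P^{T}XB$. Then Theorem~{\rm\ref{thm:inexact}} holds for Algorithm~{\rm\ref{alg:TG}} with an inexact coarse solver, provided that $M$ is replaced by $X$, $H$ by the symmetric part of $XBA$, and $\omega$ by $1+\tau$.
\end{corollary}

\begin{proof}
The iterates are those of Algorithm~\ref{alg:iTG} for the system $XBA\bb{u}=XB\bb{f}$ with smoother $X$. The matrix $XBA=X(I-G)$ is positive definite. For $\omega=1+\tau$,
\begin{displaymath}
\big\|I-\tfrac{2}{\omega}(I-G)\big\|_{X}\leq\frac{2}{\omega}-1+\frac{2\tau}{\omega}=1,
\end{displaymath}
so~\eqref{smooth} holds for this system by~\eqref{equiv}.
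\end{proof}

We next show that the tolerance cannot be improved much. The examples are written with complex entries, with $T$ replaced by the conjugate transpose $\ast$. The map
\begin{displaymath}
C_{1}+{\rm i}C_{2}\mapsto\begin{pmatrix}C_{1}&-C_{2}\\C_{2}&C_{1}\end{pmatrix}
\end{displaymath}
respects sums, products, adjoints, and spectral radii. It turns each example into a real one of twice the order, with the same $\omega$, $K$, $\sTG$, and accuracy.

\begin{lemma}\label{lem:ex}
Let $0<\omega<2$ and $t\geq0$, and let $\xi,\alpha\in\mathbb{C}\setminus\{0\}$ satisfy
\begin{equation}\label{par}
|\xi|^{2}=\omega\re\xi\quad\text{and}\quad\re\frac{1}{\alpha}=\frac{1+t^{2}|\xi|^{2}}{\omega}.
\end{equation}
Put $\kappa=-t^{2}\xi^{2}\alpha$ and
\begin{equation}\label{Aex}
A=\begin{pmatrix}\xi+\kappa&-{\rm i}t\xi\alpha\\-{\rm i}t\xi\alpha&\alpha\end{pmatrix},\qquad M=I,\qquad P=\begin{pmatrix}0\\1\end{pmatrix}.
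\end{equation}
Then $A^{\ast}A=\omega H$, so that we are in the classical setting, and
\begin{displaymath}
\sTG=1-|1-\xi|^{2}=(2-\omega)\re\xi,\qquad K=\omega\big(|\xi|^{-2}+t^{2}\big).
\end{displaymath}
The coarse solver $\widetilde{\bb{e}}_{\rm c}=(1-\Delta)\bb{e}_{\rm c}$, where $\Delta\in\mathbb{C}$, has accuracy $|\Delta|$. With this solver, the eigenvalues of the iteration matrix of Algorithm~{\rm\ref{alg:iTG}} are the roots $z$ of
\begin{equation}\label{char}
(z-1+\xi)\big(z-\Delta(1-\alpha-\kappa)\big)=\Delta\xi\kappa.
\end{equation}
\end{lemma}

\begin{proof}
We have $\det A=\xi\alpha$ and
\begin{displaymath}
A^{-1}=\begin{pmatrix}1/\xi&{\rm i}t\\{\rm i}t&1/\alpha-t^{2}\xi\end{pmatrix}.
\end{displaymath}
By~\eqref{par}, $A^{-1}+A^{-\ast}=(2/\omega)I$, which is equivalent to $A^{\ast}A=\omega H$. Hence $H^{-1}=\omega A^{-1}A^{-\ast}$, and $K=(H^{-1})_{11}$ has the stated value.

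Describe an error $\bb{e}=(x_{1},x_{2})^{T}$ by $w=x_{1}$ and $d=x_{2}+a_{21}x_{1}/\alpha$, where $a_{ij}$ are the entries of $A$. Then $|\bb{e}|_{M}=|w|$ and $\Pi\bb{e}=Pd$. Since $a_{12}a_{21}/\alpha=\kappa$, we have $A\bb{e}=(\xi w+a_{12}d,\ \alpha d)^{T}$. The correction leaves $w$ unchanged and multiplies $d$ by $\Delta$. One cycle therefore acts on $(w,d)^{T}$ as the matrix
\begin{displaymath}
\begin{pmatrix}1-\xi&-a_{12}\\-\Delta\xi a_{21}/\alpha&\Delta(1-\alpha-\kappa)\end{pmatrix}.
\end{displaymath}
Its characteristic equation is~\eqref{char}. Taking $\Delta=0$ and $d=0$ gives $\rTG=|1-\xi|$.
\end{proof}

Let $\varepsilon_{\ast}(\omega,\sigma)$ be the supremum of all $\varepsilon$ with the following property: Algorithm~\ref{alg:iTG} converges for every coarse solver of accuracy $\varepsilon$ and every problem in the classical setting that satisfies~\eqref{smooth} with the given $\omega$ and has $\sTG\geq\sigma$.

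\begin{theorem}\label{thm:sharp}
Let $0<\omega<2$ and $0<\sigma\leq\omega(2-\omega)$, and let $\Gamma$ be given by~\eqref{Gamma}. Then
\begin{equation}\label{two-sided}
\frac{1}{1+\Gamma}\leq\varepsilon_{\ast}(\omega,\sigma)\leq\frac{2}{\Gamma+\sqrt{\Gamma^{2}+4+8\mu^{2}}}\leq\frac{5}{4}\cdot\frac{1}{1+\Gamma}.
\end{equation}
In particular, $\varepsilon_{\ast}=1/(1+\Gamma)$ if $\sigma=\omega(2-\omega)$, and, for fixed $\omega$,
\begin{displaymath}
\varepsilon_{\ast}(\omega,\sigma)=(1+o(1))\frac{\sqrt{(2-\omega)\sigma}}{2\omega^{3/2}}\quad\text{as }\sigma\to0.
\end{displaymath}
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:inexact}. For the second, choose $\xi$ with
\begin{displaymath}
\re\xi=\frac{\sigma}{2-\omega}\quad\text{and}\quad|\xi|=\mu\sqrt{\sigma},
\end{displaymath}
which is possible because $\sigma\leq\omega(2-\omega)$. With $\alpha=\omega/(1+t^{2}|\xi|^{2})$, Lemma~\ref{lem:ex} applies for every $t\geq0$ and gives $\sTG=\sigma$. Let $z_{0}=1-\xi$, so that $1-|z_{0}|^{2}=\sigma$. For $z\neq z_{0}$, equation~\eqref{char} is equivalent to
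\begin{displaymath}
z=\Delta F_{t}(z),\qquad F_{t}(z):=1-\alpha+\kappa\,\frac{1-z}{z-z_{0}}.
\end{displaymath}
As $t\to\infty$, we have $\alpha\to0$ and $\kappa\to-\omega\xi/\bar{\xi}$. Using
\begin{displaymath}
\frac{1-z}{z-z_{0}}=-\frac{\bar{\xi}}{\sigma}+\frac{\xi}{\sigma}\cdot\frac{1-\bar{z}_{0}z}{z-z_{0}},
\end{displaymath}
we see that the limit $F_{\infty}$ maps the unit circle onto the circle with center $1+\omega\xi/\sigma$ and radius $\omega|\xi|/\sigma=\Gamma/2$. Since $\re(\omega\xi/\sigma)=\mu^{2}$,
\begin{displaymath}
\max_{|z|=1}|F_{\infty}(z)|=\frac{\Gamma}{2}+\sqrt{1+2\mu^{2}+\frac{\Gamma^{2}}{4}}.
\end{displaymath}
Suppose that $\varepsilon$ exceeds the reciprocal of this number. By continuity, there are $z$ with $|z|>1$ and a finite $t$ such that $\varepsilon|F_{t}(z)|>|z|$. The choice $\Delta=z/F_{t}(z)$ gives a linear coarse solver of accuracy $\varepsilon$ for which $z$ is an eigenvalue of the iteration matrix. This proves the second inequality.

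For the third, let $x=\frac12(\Gamma+\sqrt{\Gamma^{2}+4})$. Then $\Gamma=x-1/x$, and $(1+\Gamma)/x=1+x^{-1}-x^{-2}\leq5/4$. If $\sigma=\omega(2-\omega)$, then $\Gamma=2\mu^{2}$ and the first two bounds in~\eqref{two-sided} coincide. As $\sigma\to0$, both are asymptotic to $1/\Gamma$.
\end{proof}

\begin{remark}
For $\omega\leq1$, Theorem~\ref{thm:sharp} covers all possible values of $\sTG$. Indeed, \eqref{b1} and~\eqref{b3} give $\|M^{-1}A\bb{v}\|_{M}\leq\omega|\bb{v}|_{M}$ on $\Nu(RA)$, whence $\rTG\geq1-\omega$. The theorem also shows that the conclusion of~\cite{Xu} that every convergent coarse solver is admissible depends on compatibility. For example, $\varepsilon_{\ast}(1,1)=1/3$, although in this case the exact method terminates after two cycles.
\end{remark}

\begin{remark}\label{rmk:two}
For $P=R^{T}$, the restriction to one smoothing step cannot be dropped. In Lemma~\ref{lem:ex}, take $\omega=1$, $\xi=s^{2}+{\rm i}s\sqrt{1-s^{2}}$, $t=1/s$, and $\alpha=(1-{\rm i})/4$. With two smoothing steps and an exact coarse solver, the iteration matrix acts on $\Nu(RA)$ as multiplication by
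\begin{displaymath}
1-2\xi+\xi(\xi+\kappa)=1-{\rm i}s(2-\alpha)+O(s^{2}).
\end{displaymath}
The real part of this number is $1+s/4+O(s^{2})$, so the method diverges for small $s>0$.
\end{remark}

\section{Analysis of multigrid cycles}\label{sec:MG}

Let $A_{0}=A$ be positive definite, and let $A_{\ell+1}=P_{\ell}^{T}A_{\ell}P_{\ell}$ for $\ell=0,\ldots,L-1$. Denote the symmetric part of $A_{\ell}$ by $H_{\ell}$. We call this a \textit{$K$-hierarchy} if, for every $\ell<L$, the matrices $A_{\ell}$, $P_{\ell}$, and a smoother $M_{\ell}$ are in the classical setting with $\omega=1$ and have weak approximation constant at most $K$. By Lemma~\ref{lem:pi}, necessarily $K\geq1$.

The cycle on level $\ell$ is Algorithm~\ref{alg:iTG} with the following coarse solver. If $\ell=L-1$, it is exact. Otherwise, it consists of $\gamma$ cycles on level $\ell+1$, started from zero. Let $E_{\ell}$ be the resulting iteration matrix. For $\ell<L-1$, we then have
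\begin{equation}\label{rec}
\bb{e}_{\rm c}-\widetilde{\bb{e}}_{\rm c}=E_{\ell+1}^{\gamma}\bb{e}_{\rm c}.
\end{equation}

\begin{theorem}\label{thm:mg}
Let $0<\theta<1$ and $q=\sqrt{1-(1-\theta)/K}$. If
\begin{equation}\label{gamma}
\gamma\geq2+\frac{2K}{1-\theta}\ln\frac{9K}{\theta},
\end{equation}
then, for every $K$-hierarchy, every $\ell<L$, and every $k\geq1$,
\begin{equation}\label{mg}
\|E_{\ell}^{k}\|_{H_{\ell}}\leq3\sqrt{K}\,q^{k-1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\varepsilon=q/(1+2\sqrt{K}/\theta)$. We first show that~\eqref{mg} holds on any level whose coarse solver has accuracy $\varepsilon$, and we omit the level index.

By Theorem~\ref{thm:gal}, we may use Theorem~\ref{thm:inexact} with $\sigma=1/K$, $\mu=1$, and $\Gamma=2\sqrt{K}$. Here $\varepsilon<1/(1+\Gamma)$, and the given $q$ solves~\eqref{q}. The weight $\beta=\sqrt{K}/(\varepsilon q)$ satisfies $\beta\geq3$ and $\beta\varepsilon^{2}\leq1/2$. For the first cycle, \eqref{step}, \eqref{K}, and Lemma~\ref{lem:pi} give
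\begin{displaymath}
|\bb{e}'|_{M}\leq(\sqrt{K}+1)\|\bb{e}\|_{H}\quad\text{and}\quad\|\Pi\bb{e}'\|_{H}\leq\varepsilon(\sqrt{K}+1)\|\bb{e}\|_{H}.
\end{displaymath}
Thus $\|\bb{e}'\|_{\star}\leq\sqrt{3/2}\,(\sqrt{K}+1)\|\bb{e}\|_{H}$. Each further cycle reduces $\|\cdot\|_{\star}$ by the factor $q$. By~\eqref{b3},
\begin{displaymath}
\|\bb{x}\|_{H}\leq|\bb{x}|_{M}+\|\Pi\bb{x}\|_{H}\leq\sqrt{4/3}\,\|\bb{x}\|_{\star}.
\end{displaymath}
Since $\sqrt{2}(\sqrt{K}+1)\leq3\sqrt{K}$, we obtain~\eqref{mg}.

It remains to verify the accuracy, which we do by downward induction. On level $L-1$ the coarse solver is exact. Suppose that~\eqref{mg} holds on level $\ell+1$. From $q\leq e^{-(1-\theta)/(2K)}$ and~\eqref{gamma}, we get $q^{\gamma-2}\leq\theta/(9K)$. Hence
\begin{displaymath}
\|E_{\ell+1}^{\gamma}\|_{H_{\ell+1}}\leq3\sqrt{K}\,q^{\gamma-1}\leq\frac{q\theta}{3\sqrt{K}}\leq\varepsilon.
\end{displaymath}
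By~\eqref{rec}, the coarse solver on level $\ell$ has accuracy $\varepsilon$.
\end{proof}

The following theorem shows that the logarithm in~\eqref{gamma} is necessary.

\begin{theorem}\label{thm:mg-lower}
There is a constant $K_{0}$ with the following property. For every $K\geq K_{0}$ and every integer $\gamma$ with
\begin{equation}\label{gamma-low}
1\leq\gamma\leq\tfrac12(K-1)\ln(K/8),
\end{equation}
there is a real $K$-hierarchy with three levels, of orders $6$, $4$, and $2$, for which $E_{0}$ has spectral radius greater than one.
\end{theorem}

\begin{proof}
We construct a complex hierarchy of orders $3$, $2$, and $1$. Let $K\geq16$, and put
\begin{displaymath}
s=\sqrt{2/K},\qquad r=(2s)^{1/\gamma},\qquad\eta=1-re^{-{\rm i}\pi/(4\gamma)},\qquad\phi=\arg\eta.
\end{displaymath}
We need three properties of $\eta$.

First, $2s\leq\cos(\pi/4)$, and the concavity of $\ln\cos$ gives $r\leq\cos(\pi/(4\gamma))$. This means that $|1-\eta|^{2}\leq\re(1-\eta)$, or equivalently
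\begin{equation}\label{eta1}
|\eta|^{2}\leq\re\eta.
\end{equation}
Second, \eqref{gamma-low} gives $r\leq e^{-1/(K-1)}\leq1-1/K$, so that
\begin{equation}\label{eta2}
\re\eta\geq1-r\geq1/K.
\end{equation}
Third,
\begin{equation}\label{eta3}
0<\tan\phi\leq\frac{\pi}{4\gamma(r^{-1}-1)}\leq\frac{\pi}{4\ln(1/(2s))}.
\end{equation}

Let $A$ be the matrix~\eqref{Aex} with
\begin{displaymath}
\omega=1,\qquad\xi=s^{2}+{\rm i}s\sqrt{1-s^{2}},\qquad t=1/s,\qquad\alpha=\tfrac12e^{{\rm i}\phi}\cos\phi.
\end{displaymath}
Then $|\xi|=s$ and $\re(1/\alpha)=2$, so~\eqref{par} holds. On level $0$, take $A_{0}=\diag(A,1)$ and $M_{0}=I$, and let $P_{0}$ consist of the last two columns of $I$. By Lemma~\ref{lem:ex}, this level satisfies~\eqref{smooth} with $\omega=1$ and has weak approximation constant $2/s^{2}=K$.

On level $1$, we have $A_{1}=\diag(\alpha,1)$. Take $M_{1}=\diag(m,1)$ with $m=|\alpha|/|\eta|$, and $P_{1}=(0\ \ 1)^{T}$. Since $\alpha/m=\eta$, inequality~\eqref{eta1} gives~\eqref{smooth} with $\omega=1$. The weak approximation constant is $1/\re\eta$, which is at most $K$ by~\eqref{eta2}. We have thus obtained a $K$-hierarchy, and $E_{1}=\diag(1-\eta,0)$.

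By~\eqref{rec}, the cycle on level $0$ acts on the first two components as in Lemma~\ref{lem:ex}, with
\begin{displaymath}
\Delta=(1-\eta)^{\gamma}=2se^{-{\rm i}\pi/4}.
\end{displaymath}
Now let $K\to\infty$. All the following estimates are uniform in $\gamma$. By~\eqref{eta3}, $\alpha\to1/2$, and hence $\kappa=-\xi^{2}\alpha/s^{2}\to1/2$. It follows that
\begin{displaymath}
\Delta\xi\kappa=s^{2}e^{{\rm i}\pi/4}(1+o(1))\quad\text{and}\quad\Delta(1-\alpha-\kappa)=O(s).
\end{displaymath}
The quadratic equation~\eqref{char} therefore has a root $z=1-\xi+\Delta\xi\kappa+O(s^{3})$. Since $|1-\xi|^{2}=1-s^{2}$, this root satisfies
\begin{displaymath}
|z|^{2}=1+(\sqrt{2}-1)s^{2}+o(s^{2}),
\end{displaymath}
which exceeds one for all sufficiently large $K$.
\end{proof}

\begin{remark}
Let $\gamma_{\ast}(K)$ be the least integer such that every index $\gamma\geq\gamma_{\ast}(K)$ gives a convergent cycle for all $K$-hierarchies. Theorem~\ref{thm:mg} with $\theta=1/\ln K$ and Theorem~\ref{thm:mg-lower} yield
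\begin{displaymath}
\big(\tfrac12-o(1)\big)K\ln K\leq\gamma_{\ast}(K)\leq(2+o(1))K\ln K\quad\text{as }K\to\infty.
\end{displaymath}
The logarithm is caused by nonsymmetry. If $A$ is SPD, then $M_{\ell}\succeq A_{\ell}$, and the squared energy norm of the exact two-grid iteration matrix is at most $1-1/K$; see~\cite{FVZ}. By~\eqref{xu-inexact} with $X=A_{\ell}$, the numbers $x_{\ell}=\|E_{\ell}\|_{A_{\ell}}^{2}$ then satisfy $x_{\ell}\leq1-(1-x_{\ell+1}^{\gamma})/K$, with $x_{L}=0$. For $\gamma>K$, the right-hand side is an increasing function of $x_{\ell+1}$ with a fixed point in $[0,1)$, and this fixed point bounds all $x_{\ell}$.
\end{remark}

\section{An example}\label{sec:ex}

We check the assumptions for plain aggregation, following the approach of~\cite{Notay2012}. Let $A$ be positive definite, with nonpositive off-diagonal entries and nonnegative row and column sums. Write $A=D-N$ with $D=\diag(A)$. By the Cauchy--Schwarz inequality,
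\begin{displaymath}
|\bb{y}^{T}N\bb{x}|\leq\Big(\sum_{i,j}N_{ij}y_{i}^{2}\Big)^{1/2}\Big(\sum_{i,j}N_{ij}x_{j}^{2}\Big)^{1/2}\leq\|\bb{y}\|_{D}\|\bb{x}\|_{D}.
\end{displaymath}
Thus $\|I-D^{-1}A\|_{D}\leq1$, and~\eqref{equiv} shows that the damped Jacobi smoother $M=2D$ satisfies~\eqref{smooth} with $\omega=1$. If the columns of $P$ are the indicator vectors of a partition of the unknowns, then $P^{T}AP$ belongs to the same class of matrices. The smoothing condition in the definition of a $K$-hierarchy therefore holds automatically on all levels, and only the weak approximation constants remain to be checked.

Consider the model problem of~\cite[Section~5]{Xu}, namely $-\Delta u+au_{x}+bu_{y}=f$ on the unit square, with Dirichlet boundary conditions, constants $a,b\geq0$, and the five-point upwind scheme with mesh size $h$. After multiplication by $h^{2}$, the matrix belongs to the above class. Its symmetric part is the five-point matrix with weights $a_{1}=1+ah/2$ and $a_{2}=1+bh/2$ in the two directions, and $D=2(a_{1}+a_{2})I$.

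By symmetry, we may assume that $a\geq b$. Group horizontally adjacent points into pairs, leaving any remaining points as singletons. Summing over the pairs $\{i,j\}$, we obtain
\begin{displaymath}
|\bb{x}|_{M}^{2}=2(a_{1}+a_{2})\sum(x_{i}-x_{j})^{2}\leq4a_{1}\sum(x_{i}-x_{j})^{2}\leq4\|\bb{x}\|_{H}^{2}.
\end{displaymath}
Hence $K\leq4$. For all $a$, $b$, and $h$, Theorem~\ref{thm:gal} gives $\rTG\leq\sqrt{3}/2$. By Theorem~\ref{thm:inexact}, every coarse solver of accuracy $\varepsilon<1/5$ yields a convergence factor bound $q<1$ that depends only on $\varepsilon$.

\section{Conclusions}\label{sec:con}

We have extended the two-grid convergence identity of~\cite{Xu} to arbitrary transfer operators with a nonsingular coarse-grid matrix. For positive definite systems with $P=R^{T}$ and one step of a contractive SPD smoother, we have obtained a convergence theory for inexact coarse solvers. When the smoother is scaled so that $\omega\leq1$, the admissible coarse accuracy is determined up to a factor $5/4$, and asymptotically exactly. For $\omega=1$, the worst-case cycle index has order $K\log K$. These are worst-case results, and we make no claim about the cost of the resulting cycles. The leading constant of $\gamma_{\ast}(K)$ and the exact value of $\varepsilon_{\ast}(\omega,\sigma)$ for general $\sigma$ remain open.

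\end{document}
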